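# Neighborhood Structure Configuration Models Do Not Invent Bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

The NeSt model samples uniformly from the graphs that share the depth-$d$ Color Refinement colors of a given network. We ask whether its samples can have sparse cuts that the network does not have. We prove that for every undirected network, depth and node set, a sample cuts at least an absolute constant times as many edges as the best graph in the model, except with a probability exponentially small in that number. If the network has edge connectivity at least $C\log n$, this holds for all cuts at once with high probability, so expanders remain expanders. The order $\log n$ is necessary. For Laplacians the answer is different: the expected Laplacian of a sample dominates the original one up to a factor of order $\log\Delta$, where $\Delta$ is the maximum degree, and this order is attained. No assumption on the degrees is made, so the results also cover the uniform random simple graph with an arbitrary degree sequence.

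## 1 Introduction

Null models are used to decide which features of a network need an explanation. Communities and bottlenecks are among the features tested most often, and they control how quickly diffusion and consensus converge. Randomization is expected to destroy some of them. A null model that regularly *created* them would be a misleading baseline.

Stamm, Scholkemper, Strohmaier and Schaub [1] introduced the NeSt model, which keeps the depth-$d$ neighborhood tree of every node. They showed that it preserves several centralities, and suggested it as a null model for other spectral properties and for consensus dynamics. Centralities, however, do not see bottlenecks: a connected and a disconnected regular graph of the same degree have the same colors at every depth. Nor can one hope that NeSt samples are always expanders, since the colors may force sparse cuts. The natural question is a relative one. *Can a typical sample be much less connected than the network it was fitted to?*

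A NeSt sample is a union of independent uniform graphs with prescribed degrees, one for each pair of colors. These pieces may be tiny, dense or dominated by hubs. The usual stub-matching estimate for a cut can then be wrong by an unbounded factor. For example, attach $k^2$ leaves to one node of a $k$-clique. This graph is the only one with its degrees, and it has a cut of $k-1$ edges with volume of order $k^2$ on both sides. We therefore need a bound that holds for every degree sequence, with no asymptotic error term.

#### Contributions

We show that the expected size of any cut is within an absolute constant of its maximum over the model, with an exponential lower tail (Theorem 1). We extend this to all cuts simultaneously, and hence to conductance (Theorem 2). We determine the worst-case loss for the expected Laplacian, which is $\Theta(\log\Delta)$ (Theorem 3 and Proposition 2). Finally, we show that the connectivity required in Theorem 2 has the right order (Proposition 3).

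#### Connectivity in null models

**Models with prescribed neighborhoods.** The guarantees for NeSt [1] and its temporal version [2] concern walk-based centralities. Related colored configuration models have been studied through their local limits by Bordenave and Caputo [3] and by Pluska and Malhotra [4]. Random lifts also preserve neighborhood trees, and their expansion is well studied [5]. In a lift, every piece is a perfect matching.

**Degree sequences with few hubs.** Expansion is classical for random regular graphs [6] and for stub matching with minimum degree three [7]. Gao and Ohapkin [8] transfer stub-matching estimates, including bounds on the number of edges between two sets, to uniform simple graphs. This requires the sum of the $\Delta$ largest degrees to be small compared with the number of edges.

**Arbitrary degree sequences.** Without such a condition, switchings have been used to decide whether there is a giant component [9], to bound the probability of being disconnected [10], and to bound diameters and mixing times of giant components [11]. These are the closest results we know. They concern global properties of a single degree sequence. They do not estimate a given cut, which is what is needed to add up the pieces of a NeSt sample. To our knowledge, Theorem 1 is new already at depth one with constant initial colors.

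**Tools.** We use McKay's switching method [12], the slack in the Gale–Ryser inequalities [13], exponential tilting, and Karger's count of small cuts [14]. The new steps are Lemma 2 and the charging argument in the appendix.

#### Outline

Section 2 fixes notation. Section 3 treats cuts and Section 4 treats Laplacians. Section 5 gives two extremal networks, after which we discuss limitations. The longest proof is in the appendix.

## 2 Preliminaries and Notation

**Graphs.** Graphs are simple, undirected and labeled, on a set $V$ of $n\ge2$ nodes. We write $N_H(v)$ for the neighborhood of $v$ in $H$, and $e_H(S)$ for the number of edges with exactly one end in $S$. The Laplacian satisfies $f^\top L_Hf=\sum_{uv\in H}(f_u-f_v)^2$. The conductance is $\Phi(H)=\min_S e_H(S)/\min\{\operatorname{vol}S,\operatorname{vol}(V\setminus S)\}$, where vol is the sum of degrees. Logarithms have base 2, and $[\ell]=\{1,\dots,\ell\}$.

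**The NeSt model.** Starting from initial colors $c^{(0)}$, Color Refinement lets $c^{(t+1)}(v)$ encode $c^{(t)}(v)$ together with the multiset of colors $c^{(t)}$ of the neighbors of $v$. For a network $G$ and a depth $d\ge1$, the set $\mathcal N=\mathcal N^d_G(c^{(0)})$ consists of the graphs on $V$ in which every node has the same color $c^{(d)}$ as in $G$. A *sample* is a uniform element of $\mathcal N$. We put
$$e^*(S)=\max_{G'\in\mathcal N}e_{G'}(S),\qquad \gamma=2^{-13}.$$
In particular $e^*(S)\ge e_G(S)$.

### 2.1 Blocks and switches

A graph lies in $\mathcal N$ exactly when each node has the same number of neighbors in each class of $c_G^{(d-1)}$ as it has in $G$ [1]. Indeed, $c^{(d)}$ encodes these numbers. Conversely, they determine the corresponding numbers for all earlier, coarser colorings, so the colors agree by induction.

Hence $\mathcal N$ is a product of *blocks*, one for each unordered pair $X,Y$ of classes of $c_G^{(d-1)}$. The block $\Omega$ consists of all graphs on $X$ with prescribed degrees if $X=Y$, and of all bipartite graphs between $X$ and $Y$ with prescribed degrees otherwise. A sample has independent uniform blocks.

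Within a block we discard nodes of degree zero and view each $H\in\Omega$ as a 0/1 matrix. The *rows* are the nodes of $X$, numbered $1,\dots,r$ so that their degrees satisfy $a_1\ge\dots\ge a_r\ge1$. We set $a_i=0$ for $i>r$. The *columns* are the nodes $v\in Y$, with degrees $b_v$. If $X=Y$, each node is both a row and a column, and each edge gives two entries.

For rows $i\ne j$ let $D_H(i,j)=N_H(i)\setminus(N_H(j)\cup\{j\})$. In both types of block,
$$|D_H(i,j)|-|D_H(j,i)|=a_i-a_j.\tag{1}$$
For $w\in D_H(i,j)$ and $v\in D_H(j,i)$, the *switch* that replaces $iw,jv$ by $iv,jw$ gives another graph $H'\in\Omega$. It moves $v$ and $w$ between the two sets and leaves their sizes unchanged.

We call a distribution $\mu$ on $\Omega$ *balanced* if $\mu(H)\le2\mu(H')$ whenever $H$ and $H'$ differ by a switch. The uniform distribution is balanced. We write $p_{iv}=\mathbb P_\mu(iv\in H)$.

## 3 Cuts in the NeSt model

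Our main result says that, on any given cut, a random member of the model is nearly as well connected as the best member.

**Theorem 1.** *Let $H$ be a sample from $\mathcal N^d_G(c^{(0)})$, for any $G$, $d$ and $c^{(0)}$. For every $S\subseteq V$,*
$$\mathbb E\,e_H(S)\ge\gamma e^*(S)\qquad\text{and}\qquad\mathbb E\,2^{-e_H(S)/2}\le2^{-\gamma e^*(S)/2}.$$
*In particular, $\mathbb P\big(e_H(S)\le\tfrac\gamma2e^*(S)\big)\le2^{-\gamma e^*(S)/4}$.*

We note three consequences.

1. The mean of $e_H(S)$ lies between $\gamma e^*(S)$ and $e^*(S)$. A cut is sparse on average only if the colors force it to be sparse in every graph of the model, including $G$.
2. The sets $\mathcal N^d_G$ shrink as $d$ grows. Increasing the depth by any amount therefore raises the expected size of a cut by a factor of at most $1/\gamma$.
3. With $d=1$ and constant initial colors, the theorem applies to the uniform simple graph with any graphical degree sequence.

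### 3.1 Two switching inequalities

Throughout this subsection we fix a block and a balanced distribution on it. The first inequality is the familiar monotonicity of edge probabilities in the degree.

**Lemma 1.** *For rows $i<j$ and a column $v\neq i$,*
$$\mathbb P(jv\in H,\ iv\notin H)\le2\,\mathbb P(iv\in H,\ jv\notin H).$$
*Consequently $p_{jv}\le2p_{iv}$.*

*Proof.* The event on the left is $v\in D_H(j,i)$. On this event $D_H(i,j)$ is nonempty by (1). Give each pair $(H,w)$ with $w\in D_H(i,j)$ the weight $\mu(H)/|D_H(i,j)|$, so that the weights sum to the left side.

Switching maps these pairs injectively to pairs $(H',w)$ with $v\in D_{H'}(i,j)$ and $w\in D_{H'}(j,i)$. The weight of each is at most $2\mu(H')/|D_{H'}(i,j)|$. By (1), a given $H'$ occurs with at most $|D_{H'}(i,j)|$ columns $w$. This proves the first claim. Adding $\mathbb P(iv,jv\in H)$ gives the second. ∎

**The reserve.** Imagine filling the rows in order. By the time the first $\ell$ rows are filled, we allow each column to have released up to $\theta\ge\ell$ of its stubs. The released but unused stubs of $v$ form its *reserve*,
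$$q^H_v(\ell,\theta)=\min\{b_v,\theta\}-|N_H(v)\cap[\ell]|\ \ge0 .$$
We write $q_v$ for its mean. The total reserve
$$Q(\ell,\theta)=\sum_vq^H_v(\ell,\theta)=\sum_v\min\{b_v,\theta\}-\sum_{i\le\ell}a_i$$
is the same for all $H\in\Omega$. For $\theta=\ell$ it is the Gale–Ryser slack.

For $0\le k\le K=\lfloor\log r\rfloor$, put $\alpha_k=a_{2^k}$ and $m_k=2^k\alpha_k$. Let $\theta_k$ be the least real $\theta\ge2^k$ with $Q(2^k,\theta)+m_k\le\theta\alpha_k/8$. It exists because $Q$ is bounded and continuous in $\theta$. Since $Q\ge0$, every such $\theta$ is at least $8\cdot2^k$. By continuity,
$$\theta_k\ge8\cdot2^k\qquad\text{and}\qquad Q(2^k,\theta_k)+m_k=\theta_k\alpha_k/8.\tag{2}$$

These thresholds are nondecreasing in $k$. Indeed, rows $2^k+1,\dots,2^{k+1}$ have total degree at most $m_k$. So for $\theta=\theta_{k+1}$, equation (2) gives
$$Q(2^k,\theta)+m_k\le Q(2^{k+1},\theta)+2m_k=\frac{\theta\alpha_{k+1}}8+2^{k+1}(\alpha_k-\alpha_{k+1})\le\frac{\theta\alpha_k}8 .$$

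The second inequality says that each early row attaches to a column with probability at least proportional to the reserve of that column.

**Lemma 2.** *For $k\le K$, a row $i\le2^k$ and a column $v\ne i$,*
$$q_v(2^k,\theta_k)\le3\theta_k\,p_{iv}.$$

*Proof.* Write $\ell=2^k$, $\theta=\theta_k$, $\alpha=\alpha_k$ and $Q=Q(\ell,\theta)\le\theta\alpha/8$. Call a column $w$ *heavy* if $b_w>\theta$, and *light* otherwise.

A heavy column has reserve at least $\theta-\ell\ge\theta/2$, so there are at most $\alpha/4$ heavy columns. The reserve of a light column is its number of neighbors after row $\ell$. Hence:

(∗) every graph in $\Omega$ has at most $Q$ entries $(j,w)$ with $j>\ell$ and $w$ light.

The reserve of $v$ is at most $\theta$, and also at most its number of neighbors after row $\ell$. Therefore
$$q_v(\ell,\theta)\le\theta p_{iv}+\sum_{j>\ell}\mathbb P(jv\in H,\ iv\notin H).$$
We split the sum into two parts.

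A row $j>\ell$ with $a_j\ge\alpha/2$ has at least $\alpha/4$ light neighbors. By (∗) there are at most $4Q/\alpha\le\theta/2$ such rows. By Lemma 1 they contribute at most $\theta p_{iv}$ in total.

For a row $j>\ell$ with $a_j<\alpha/2$, equation (1) gives $|D_H(i,j)|\ge\alpha/2$. So $D_H(i,j)$ contains at least $\alpha/4$ light columns $w$. When $jv\in H$ and $iv\notin H$, each of them gives a switch. The map $(H,j,w)\mapsto(H',j,w)$ is injective, and $H'$ contains $iv$ and $jw$. By (∗), each $H'$ occurs at most $Q$ times. Thus
$$\frac\alpha4\sum_{j>\ell,\ a_j<\alpha/2}\mathbb P(jv\in H,\ iv\notin H)\le2Q\,p_{iv},$$
and these rows also contribute at most $\theta p_{iv}$. ∎

### 3.2 From one block to the whole model

**Proposition 1.** *For every block $\Omega$, balanced distribution $\mu$, set $S$ and graph $G'\in\Omega$, we have $\mathbb E_\mu\,e_H(S)\ge\gamma\,e_{G'}(S)$.*

The proof is in the appendix, and the idea is as follows. If few edges are cut, the rows form long segments that lie mostly on one side of $S$. Two graphs of the block can differ across a segment boundary only by using the reserve there. By Lemma 2, the reserve at the end of a segment lies mostly on the side of that segment. Most of it must therefore be used up during the next segment, which lies on the other side. This produces cut edges in $H$ that pay for those of $G'$.

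*Proof of Theorem 1.* Fix a block, and let $t$ be the maximum of $e_{G'}(S)$ over it. For $0\le s\le1/2$, let $\mu_s(H)$ be proportional to $2^{-s\,e_H(S)}$. A switch changes $e_H(S)$ by at most 2, so $\mu_s$ is balanced. With $\mathbb E$ denoting the uniform mean, Proposition 1 gives
$$\frac{d}{ds}\log\mathbb E\,2^{-s\,e_H(S)}=-\mathbb E_{\mu_s}e_H(S)\le-\gamma t .$$
At $s=0$ this is the first claim for the block. Integrating over $[0,1/2]$ gives the second.

The blocks are independent, and their maxima add up to $e^*(S)$. So the first claim adds over blocks and the second multiplies. The tail bound follows from Markov's inequality. ∎

### 3.3 All cuts at once

**Theorem 2.** *Let $H$ be a sample. Each of the following holds with probability at least $1-1/n$.*

1. *For all $S$, we have $e_H(S)\ge\gamma e^*(S)-2\log\binom n{|S|}-4\log n$.*
2. *Provided that some graph in $\mathcal N$ has edge connectivity at least $24\gamma^{-1}\log n$, we have $e_H(S)\ge\frac\gamma2e^*(S)$ for all $S$.*

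*Proof.* (1) Theorem 1 and Markov's inequality give $\mathbb P(e_H(S)\le\gamma e^*(S)-x)\le2^{-x/2}$. Take $x=2\log\binom n{|S|}+4\log n$ and sum over $S$ with $1\le|S|<n$.

(2) Let $G_0\in\mathcal N$ have edge connectivity $\kappa\ge24\gamma^{-1}\log n$. For every integer $\beta\ge1$, such a graph has at most $n^{2\beta}$ cuts of size at most $\beta\kappa$ [14]. So for $j\ge1$, at most $n^{4j}$ cuts satisfy $j\kappa\le e_{G_0}(S)<(j+1)\kappa$. Each has $e^*(S)\ge j\kappa$, and so fails with probability at most $2^{-\gamma j\kappa/4}\le n^{-6j}$. Finally, $\sum_{j\ge1}n^{-2j}\le1/n$. ∎

All graphs in $\mathcal N$ have the same degrees. In case (2) we therefore obtain
$$\Phi(H)\ge\frac\gamma2\max_{G'\in\mathcal N}\Phi(G').$$
The spectral gap $\lambda$ of the normalized Laplacian satisfies Cheeger's inequalities $\Phi^2/2\le\lambda\le2\Phi$ [15]. Hence $\lambda(H)\ge\gamma^2\lambda(G)^2/32$, at every depth.

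Edmonds [16] proved that a graphical sequence with minimum degree $\delta\ge2$ has a $\delta$-edge-connected realization. For the uniform graph with given degrees, case (2) thus needs only $\delta\ge24\gamma^{-1}\log n$. Up to a constant factor, a single random realization then maximizes all cuts simultaneously.

## 4 The role of the maximum degree

Cuts are the Laplacian quadratic forms of 0/1 vectors. For real vectors, the comparison loses a logarithm of the maximum degree $\Delta\geq1$ of $G$.

**Theorem 3.** *Let $H$ be a sample. For every $G'\in\mathcal N$,*
$$L_{G'}\preceq2^{20}\log(2\Delta)\;\mathbb E L_H .$$

Informally, a vector of low expected energy is almost constant on nodes of similar degree within a block. Only $O(\log\Delta)$ level sets then matter.

*Proof.* Laplacians add over blocks, so we fix a block. Write $\mathcal E_H(f)=\sum(f_i-f_v)^2$, summed over the entries $(i,v)$ of $H$, and let $\bar{\mathcal E}=\mathbb E\,\mathcal E_H$.

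Group the rows by $\lfloor\log a_i\rfloor$. If $j$ is the last row in a group, set $g_i=\sum_vp_{jv}f_v/a_j$ for every row $i$ of that group. Jensen's inequality, the bound $a_i\le2a_j$ and Lemma 1 give
$$a_i(f_i-g_i)^2\le2\sum_vp_{jv}(f_i-f_v)^2\le4\sum_vp_{iv}(f_i-f_v)^2 .$$
Here a term with $v=i$ vanishes, so the exception in Lemma 1 does not matter. If $X\neq Y$, define $g$ on the columns in the same way, with the roles of rows and columns exchanged.

In both cases $\sum_ia_i(f_i-g_i)^2$ and $\sum_vb_v(f_v-g_v)^2$ are at most $4\bar{\mathcal E}(f)$. Hence $\mathcal E_H(f-g)\le16\bar{\mathcal E}(f)$ for every $H$ in the block. The triangle inequality for $\bar{\mathcal E}^{1/2}$ then gives $\bar{\mathcal E}(g)\le25\bar{\mathcal E}(f)$.

The vector $g$ takes at most $M=2\log(2\Delta)$ values. Let $\delta_h$ be the gaps between consecutive values, and let $S_h$ be the set of nodes above gap $h$. For two nodes, $|g_u-g_v|$ is the sum of the gaps that separate them. Its square lies between the sum of their squares and $M$ times that sum. By Proposition 1,
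$$\mathcal E_{G'}(g)\le M\sum_h\delta_h^2\,\mathcal E_{G'}(\mathbb 1_{S_h})\le\frac M\gamma\sum_h\delta_h^2\,\bar{\mathcal E}(\mathbb 1_{S_h})\le\frac M\gamma\,\bar{\mathcal E}(g).$$
Therefore
$$\mathcal E_{G'}(f)\le2\mathcal E_{G'}(f-g)+2\mathcal E_{G'}(g)\le(32+50M/\gamma)\,\bar{\mathcal E}(f),$$
and the factor is at most $2^{20}\log(2\Delta)$. ∎

## 5 Illustration on Extremal Networks

### 5.1 The logarithm in Theorem 3 is needed

The first network is a chain of layers together with a matching that joins its two ends. Rewiring keeps a constant fraction of every cut on average, but it replaces these long edges by short ones.

**Proposition 2.** *For every $R\ge1$ there is a bipartite network $G$ with $\Delta=8^{R+1}$, and a vector $f$, with the following property. At depth one, with the bipartition as initial colors,*
$$f^\top L_Gf\ge\frac R8\,f^\top(\mathbb EL_H)f>0 .$$

*Proof.* For $0\le i\le R$ take disjoint sets with $|X_i|=8^{i+1}$ and $|Y_i|=8^{R+1-i}$. Put $M=|X_i||Y_i|=8^{R+2}$. We prescribe the degrees of the disjoint union of the complete bipartite graphs on the pairs $X_i,Y_i$.

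To obtain $G$, delete from each of these graphs a biregular subgraph with one eighth of its edges. Then add all edges between $X_i$ and $Y_{i+1}$ for $i<R$, and a perfect matching between $X_R$ and $Y_0$. This restores all degrees. Let $f=i$ on $X_i\cup Y_i$. The matching has $M/8$ edges, so $f^\top L_Gf\ge R^2M/8$.

Now let $H$ be any bipartite graph with these degrees. An edge between $X_i$ and $Y_j$ has *length* $|i-j|$. It is *ascending* if $j>i$ and *descending* if $j<i$. The number of ascending edges across the gap between levels $k$ and $k+1$ is at most
$$|X_{\le k}|\,|Y_{>k}|\le(8/7)^2M/8\le M/6 .$$
The sets $X_{\le k}$ and $Y_{\le k}$ have equal volume, so the number of descending edges across this gap is the same. It follows that the descending edges have total length at most $RM/6$. It also follows that at least $2M/3$ edges join $X_k$ to $Y_k$.

Fix $k$, and consider an edge $uv$ with $u\in X_i$, $v\in Y_j$ and $j<k<i$. Among the edges $u'v'$ with $u'\in X_k$ and $v'\in Y_k$, at most $\deg(u)|X_k|\le M/8$ have $v'\in N_H(u)$. Likewise, at most $M/8$ have $u'\in N_H(v)$. So at least $M/3$ of them can be switched with $uv$, giving $uv'$ and $u'v$.

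Give such a switch the weight $k-j$, which is the length of the new descending edge $u'v$. To reverse it, we choose a descending edge at $X_k$, and one of at most $M/6$ descending edges $uv'$ across the gap above $k$. We count the weighted switches in both directions and sum over $k$. With $|e|$ denoting length, this yields
$$\frac M3\,\mathbb E\sum_{e\text{ desc.}}\binom{|e|}2\le\frac M6\,\mathbb E\sum_{e\text{ desc.}}|e| .$$
Hence $\mathbb E\sum_{e\text{ desc.}}|e|^2\le2\,\mathbb E\sum_{e\text{ desc.}}|e|\le RM/3$.

There are at most $RM8^{-\ell}$ ascending edges of length $\ell$. They contribute at most $RM\sum_{\ell\ge1}\ell^28^{-\ell}\le RM/4$. Thus $f^\top(\mathbb EL_H)f\le RM$. This quantity is positive because $G$ belongs to the model. ∎

### 5.2 The connectivity in Theorem 2 is needed

**Proposition 3.** *There are colored networks with edge connectivity $(2-o(1))\log n$ whose depth-one samples are disconnected with probability tending to one.*

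*Proof.* Let $T=k2^k$. Take cliques $Z_0,\dots,Z_T$ on $2k+1$ nodes each, and give each of their nodes its own color. For each $1\le t\le T$, add $k$ gadgets on new nodes $u,v,u',v'$. Join $u,v$ to all of $Z_t$, join $u',v'$ to all of $Z_0$, and add the edges $uv'$ and $u'v$. Give $\{u,u'\}$ one new color and $\{v,v'\}$ another. The network has edge connectivity $2k$ and $n=\Theta(k^22^k)$ nodes.

In a sample, each gadget independently replaces $uv',u'v$ by $uv,u'v'$ with probability $1/2$. All other edges are fixed. Each $Z_t$ is therefore separated from $Z_0$ with probability $2^{-k}$, independently of the others. The sample is connected with probability at most $(1-2^{-k})^T\le e^{-k}$. ∎

## 6 Discussion

**The constant.** We have not optimized $\gamma$, and its present value is too small for numerical use. It cannot exceed $1/2$, as a bisection of a uniform perfect matching shows. We do not know whether the first inequality of Theorem 1 holds with $1/2$.

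**Spectra of single samples.** Theorem 3 concerns the expected Laplacian. For an individual sample we obtain only the quadratic bound on the spectral gap from Section 3.3. Whether $\lambda(H)\ge c\,\lambda(G)/\log(2\Delta)$ holds with high probability for well-connected networks is left open.

**Directed networks.** The statement fails if only the edges leaving $S$ are counted. Take a perfect matching directed from $X$ to $Y$, with $m$ edges. Let $S$ contain $\varepsilon m$ nodes of $X$ and all but $\varepsilon m$ nodes of $Y$. The best matching has $\varepsilon m$ edges leaving $S$, while a uniform one has $\varepsilon^2m$ on average.

## 7 Conclusion

On undirected networks, NeSt samples may lose the communities of the original. Up to an absolute constant, however, a cut that is typically sparse in samples is sparse in every graph of the model. The same comparison for expected Laplacians costs a factor $\Theta(\log\Delta)$ in the worst case. The proofs use only the product structure of Section 2.1, so they apply to the locally colored configuration model for any coloring, including approximate refinements obtained by clustering.

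## Appendix

### Proof of Proposition 1

Let $\sigma=\mathbb 1_S$, and call $\sigma(v)$ the *side* of $v$. Let $\operatorname{cut}(H)$ count the entries $(i,v)$ of $H$ with $\sigma(i)\ne\sigma(v)$. It equals $e_H(S)$ if $X\neq Y$, and $2e_H(S)$ if $X=Y$. Put
$$\xi_i=\sum_{v:\ \sigma(v)\ne\sigma(i)}p_{iv},\qquad\Xi=\sum_i\xi_i=\mathbb E_\mu\operatorname{cut}(H).$$
We show that $\operatorname{cut}(G')\le6155\,\Xi$, which suffices because $6155<2^{13}$.

**Batches.** Split the rows into $I_0=\{1\}$ and $I_k=\{2^{k-1}+1,\dots,2^k\}\cap[r]$ for $1\le k\le K+1$. Let $\Xi_k=\sum_{i\in I_k}\xi_i$. For $k\le K$, the batch $I_{k+1}$ has total degree at most $m_k$.

For $k\le K$, let $y_k$ be a majority side in $I_k$. At least $2^{k-2}$ rows of $I_k$ lie on this side, so one of them, $i_k$, satisfies
$$\xi_{i_k}\le4\,\Xi_k/2^k.\tag{3}$$
Call $k\le K$ *clean* if $\Xi_k\le m_k/384$. Define the total reserve after $I_{k+1}$, and its expected part on the side opposite to $y_k$, by
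$$B_k=Q(2^{k+1},\theta_k),\qquad O_k=\sum_{v:\ \sigma(v)\ne y_k}q_v(2^{k+1},\theta_k).$$
These are well defined because $\theta_k\ge2^{k+1}$ by (2).

**Claim 1.** *Let $k\le K$.*

(a) *The rows of $I_{k+1}$ that are not on side $y_k$ have total degree at most $\Xi_{k+1}+8\Xi_k$.*

(b) *If $k$ is clean, then $O_k\le B_k/4+192\,\Xi_k$.*

*Proof.* A column with $\sigma(v)\ne y_k$ differs from $i_k$, so Lemmas 1 and 2 apply to it with $i=i_k$.

For a row $j$ as in (a), Lemma 1 gives
$$a_j=\xi_j+\sum_{v:\ \sigma(v)\ne y_k}p_{jv}\le\xi_j+2\xi_{i_k}.$$
Summing over at most $2^k$ rows and using (3) proves (a).

For (b), note that $q_v(2^{k+1},\theta_k)\le q_v(2^k,\theta_k)$ and $Q(2^k,\theta_k)\le B_k+m_k$. By Lemma 2, (3) and (2),
$$O_k\le3\theta_k\xi_{i_k}\le\frac{12\,\theta_k\Xi_k}{2^k}=96\,\frac{\Xi_k}{m_k}\big(Q(2^k,\theta_k)+m_k\big)\le96\,\frac{\Xi_k}{m_k}B_k+192\,\Xi_k .$$
For clean $k$, the coefficient of $B_k$ is at most $1/4$. ∎

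**Segments.** List the clean indices in increasing order, and split the list into maximal runs on which $y_k$ is constant. Let $k_1<\dots<k_z$ be the last indices of the runs. The sides $y_{k_t}$ alternate. Put $\ell_0=0$ and $\ell_t=2^{k_t+1}$.

*Segment* $t$ consists of the rows $i$ with $\ell_{t-1}<i\le\ell_t$. The rows after $\ell_z$ form the *tail*. If there is no clean index, then $z=0$ and all rows lie in the tail. A row is *exceptional* if it lies in the tail, or if it lies in segment $t$ and is not on side $y_{k_t}$. Let $W$ be the total degree of the exceptional rows.

**Claim 2.** *We have $W\le769\,\Xi$.*

*Proof.* If $k$ is clean, then $I_{k+1}$ lies in the segment belonging to the run of $k$. By Claim 1(a), it contributes at most $\Xi_{k+1}+8\Xi_k$. If $k\le K$ is not clean, then $I_{k+1}$ has total degree at most $m_k<384\,\Xi_k$. Together, $I_1,\dots,I_{K+1}$ contribute at most $385\,\Xi$.

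Row 1 is on side $y_0$, so it can be exceptional only if $0$ is not clean. In that case $a_1=m_0<384\,\Xi_0$. ∎

**Claim 3.** *The sum $B=\sum_{t=1}^zB_{k_t}$ satisfies $B\le2308\,\Xi$.*

*Proof.* Let $t<z$. Since $\theta_{k_t}\le\theta_{k_{t+1}}$, every column satisfies
$$q_v(\ell_t,\theta_{k_t})\le q_v(\ell_{t+1},\theta_{k_{t+1}})+\sum_{i\in\text{segment }t+1}p_{iv}.$$
Sum this over the columns on side $y_{k_t}$, which is the side opposite to $y_{k_{t+1}}$. A non-exceptional row $i$ of segment $t+1$ contributes $\xi_i$, and an exceptional one contributes at most $a_i$. Hence
$$B_{k_t}-O_{k_t}\le O_{k_{t+1}}+\sum_{i\in\text{segment }t+1}\big(\xi_i+a_i\mathbb 1[i\text{ exceptional}]\big).$$

For $t=z$, the reserve $B_{k_z}$ is at most the total degree of the tail, because $\sum_v\min\{b_v,\theta\}\le\sum_ia_i$. Adding these inequalities and using Claim 1(b),
$$B\le2\sum_tO_{k_t}+\Xi+W\le\frac B2+385\,\Xi+W .$$
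Claim 2 completes the proof. ∎

**Comparing two graphs.** Fix any $H\in\Omega$. In each column $v$, list the neighbors of $v$ in $G'$ and in $H$ in increasing row order, and pair them by position. This pairs each entry $(i,v)$ of $G'$ with an entry $(j,v)$ of $H$, bijectively. If $(i,v)$ is cut, then one of the following holds.

- The entry $(j,v)$ is cut. There are $\operatorname{cut}(H)$ such pairs.
- Row $i$ or row $j$ is exceptional. There are at most $2W$ such pairs.
- Rows $i$ and $j$ are non-exceptional and on different sides. They then lie in different segments, so for some $t$ exactly one of them is at most $\ell_t$.

For a given $t$, the number of pairs in column $v$ that are separated by $\ell_t$ is
$$\Big||N_{G'}(v)\cap[\ell_t]|-|N_H(v)\cap[\ell_t]|\Big|=\big|q^{G'}_v(\ell_t,\theta_{k_t})-q^H_v(\ell_t,\theta_{k_t})\big| .$$
Both reserves are nonnegative, and each sums over $v$ to $B_{k_t}$. So the third case accounts for at most $2B$ pairs, and
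$$\operatorname{cut}(G')\le\operatorname{cut}(H)+2W+2B .$$
Taking the mean over $H$ and applying Claims 2 and 3,
$$\operatorname{cut}(G')\le(1+1538+4616)\,\Xi=6155\,\Xi .\qquad∎$$
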